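# Rank, Memory and Samples in Online Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online tensor power method needs far more samples than streaming PCA, and Wang and Anandkumar conjectured that this overhead is inherent. We determine how it depends on rank and memory. Consider a third-order tensor in dimension $d$ with $k\le d/2$ orthogonal components. To find even one component, a one-pass algorithm with $s\in[d,d^2]$ bits needs
$$\tilde\Omega\big(\min\{d^{3/2}+kd,\ d^{5/2}/\sqrt s\}\big)$$
samples, in units of the squared noise-to-signal ratio. The bound is unconditional. It holds for all algorithms when the samples are sufficiently noisy, and for algorithms based on linear measurements otherwise. A filtered power method matches it in three settings: for every rank at linear memory, for every such $s$ when $k\le d^{3/4}$, and for the full decomposition with $\tilde O(dk)$ memory when $k\le d^{2/3}$.

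## 1 Introduction

Many latent variable models are learned by decomposing a moment tensor with orthogonal components [3]. Such a tensor has $d^3$ entries, so it is natural to process samples as they arrive and store little.

Wang and Anandkumar [18] analyzed an online power method of this kind. Suppose there are $k$ components of weight about $\lambda$ and each sample has noise level $\sigma$. Their method reaches accuracy $\epsilon$ with $\tilde O(dk)$ memory and $\tilde O\big((\sigma/\lambda)^2k(d^2+d/\epsilon^2)\big)$ samples. (Their Theorem 3.1 prints a minimum of the two terms, but its proof uses both.) This exceeds the cost of streaming PCA [10] by factors of $k$ and $d$. They conjectured that the excess reflects a real difficulty of the tensor problem.

We measure a stream of $n$ samples by $N=n\lambda^2/\sigma^2$, and show that the relevant quantity is
$$N_*(k,s)=\min\{d^{3/2}+kd,\ d^{5/2}/\sqrt s\}.$$
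For sufficiently noisy samples and weights of comparable size, our upper and lower bounds agree up to logarithmic factors in the following cases.

| Task | Memory | Rank | Optimal $N$ |
|---|---|---|---|
| One component | $\tilde O(d)$ | $k\le d$ | $d^{3/2}+kd$ |
| All components | $\tilde O(dk)$ | $k\le d^{2/3}$ | $d^{3/2}+kd$ |
| One component | $\tilde O(s)$, $d\le s\le d^2$ | $k\le d^{3/4}$ | $N_*(k,s)$ |

Thus both rank and dimension cause an unavoidable overhead, but in the first two rows it is $k+\sqrt d$ rather than $kd$. At rank $\Theta(d)$ and linear memory, the $d^2$ samples that the power method spends on one component are optimal. The factor $k$ in the accuracy term can always be removed.

The rank term is a cost of limited memory alone. With equal weights and Gaussian noise, $N=\tilde O(d^{3/2})$ suffices offline in polynomial time for every $k\le d$, by combining [12] with [15, §5.2].

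### 1.1 Related work

**Memory lower bounds.** Dudeja and Hsu [8] treat rank-one tensors at $\sigma/\lambda=\Theta(1)$. At order three, they show that the product of samples, passes and memory must be about $d^2$ or more for symmetric tensors, and $d^3$ or more for asymmetric ones. For symmetric tensors and linear memory, this gives only the statistical bound $N\gtrsim d$. Garg et al. [9] prove tradeoffs for other planted problems. We know of no earlier bound for orthogonal decomposition that grows with the rank.

**Query lower bounds.** Simchowitz et al. [17] use truncated likelihood ratios for matrix PCA. The closest technique is that of Khoury [13], who determines the number of vector contractions needed for rank-one tensor PCA. He separates heavily measured directions, absorbs the resulting quadratic terms into a reference law, and argues at a first crossing time. Our proof uses these three ideas. The new difficulty is that the other components cannot be revealed, because revealing them returns the problem to $N\approx d^{3/2}$.

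**Algorithms.** We combine the partial trace [2, 11], the unfolding iteration [16], whitening [3] and coordinatewise noise bounds for power methods [10, 18]. Ding et al. [7] study the benefit of superlinear memory for asymmetric rank-one tensors.

### 1.2 Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the matrix operator norm. We write $h(a,b,c)=\langle h,a\otimes b\otimes c\rangle$, with a dot for an open slot, and $\operatorname{tr}h=\sum_jh(\cdot,e_j,e_j)$. In $hh^\top$, the tensor $h$ is viewed as a vector. The letters $c,C$ denote positive absolute constants, and $d$ is sufficiently large.

The stream consists of independent tensors
$$X_t=T+E_t,\qquad T=\sum_{i=1}^k\lambda_iv_i^{\otimes3},$$
with orthonormal $v_i$. As in [18], the noise satisfies $\mathbb Ee^{\langle E_t,h\rangle}\le e^{\sigma^2\|h\|^2/2}$ for all $h$.

In the *Gaussian model*, all weights equal $\lambda$, the frame $V=(v_1,\dots,v_k)$ is uniformly random, and $E_t$ has independent $\mathcal N(0,\sigma^2)$ entries.

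An *$s$-bit algorithm* updates a state in $\{0,1\}^s$ by an arbitrary function of the state, $t$, $X_t$ and a free random seed. It computes a unit vector $\hat u$ from its final state and seed. For the lower bounds, we say it *finds a component* if $\max_i|\langle\hat u,v_i\rangle|\ge d^{-1/5}$.

## 2 Lower Bound for Adaptive Measurements

We first study algorithms that see the tensor through noisy linear measurements. Let $F=\sum_{i\le k}v_i^{\otimes3}$ with $V$ uniform.

**Definition 2.1 (Measurement budget).** A procedure adaptively chooses at most $d^{10}$ tensors $h_t$ and observes $y_t=\langle h_t,F\rangle+z_t$, with independent $z_t\sim\mathcal N(0,1)$. It has *budget* $(N,s)$ if, on every run,
$$\sum_th_th_t^\top\preceq NI,\qquad\sum_t\|h_t\|^2\le Ns.$$

**Theorem 2.1 (Rank-dependent lower bound).** *Let $d\le s\le d^2$. Suppose that*
$$N\le\frac1{\log^Cd}\cdot\begin{cases}N_*(k,s),&k\le d/2,\\ d^3/s,&d/2<k\le d.\end{cases}\tag{1}$$
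*Then a procedure with budget $(N,s)$ finds a component with probability at most $d^{-10}$.*

The proof is in Appendix A. Each term of $N_*$ has a simple interpretation.

1. *Noise hides the trace.* An estimate of $\operatorname{tr}F=\sum_iv_i$ is too noisy to start a power iteration until $N\approx d^{3/2}$.
2. *The components hide one another.* Even the exact trace has correlation only $k^{-1/2}$ with each component. The slice of $F$ in that direction rises above the noise at $N\approx kd$.
3. *Memory replaces the trace.* A sketch of size $s$ permits power iteration on the unfolding of $F$ at $N\approx d^{5/2}/\sqrt s$.

**Implications.** After Gram–Schmidt, any $s$ adaptive exact linear queries to one fixed tensor $\sqrt NF+W$, with $W$ standard Gaussian, have budget $(N,s)$. So does any method that reads at most $s$ linear functionals of each sample in the Gaussian model. This includes power methods and stochastic gradient methods that compute $s$ numbers per sample by contraction. Under (1), the cap of $d^{10}$ measurements is automatic when $\sigma\le d^2\lambda$. For larger $\sigma$, the next section treats all algorithms with bounded memory.

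## 3 Memory Lower Bound for Streaming Decomposition

A memory update can be any nonlinear function of the sample. When one sample carries little signal, we can simulate the update by rejection sampling from linear measurements.

**Theorem 3.1 (Streaming lower bound).** *In the Gaussian model, let $\sigma\ge d^2\lambda$ and $d\le s\le d^2$. If $N=n\lambda^2/\sigma^2$ satisfies (1) with a large enough $C$, then every $s$-bit algorithm finds a component with probability $o(1)$.*

In [18] the samples are vectors whose third moment is $T$. The bound transfers to such streams when the skewness is small.

**Corollary 3.1 (Vector streams).** *For $0<\lambda\le\lambda_0(d)$ there are distributions $\mathcal D_V$ on $\mathbb R^d$ with mean zero, identity covariance and $\mathbb Ex^{\otimes3}=\lambda\sum_iv_i^{\otimes3}$, with the following property. If $d\le s\le d^2$, $V$ is uniform and $N=n\lambda^2$ satisfies (1) with a large enough $C$, then an $s$-bit algorithm reading $n$ samples finds a component with probability $o(1)$.*

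These distributions are close to Gaussian. We do not claim that $x^{\otimes3}$ is sub-Gaussian under them. Both proofs are in Appendix B.

## 4 A Sample-Optimal Online Power Method

The ordinary power method suffers from noise in all $d$ directions. Algorithm 1 removes the noise outside the span of the components after each step, without storing that span.

Assume $\lambda\le\lambda_i\le\kappa\lambda$ and $\sigma\ge\lambda$, with $k,\lambda,\kappa,\sigma$ known. Rescale so that $\lambda=1$. Each occurrence of $\bar X$ is the mean of a fresh batch, whose contraction is accumulated as the samples arrive.

> **Algorithm 1: Filtered online power method**
>
> Set $q=\lceil C\kappa^2\log(d\kappa/\epsilon)\rceil$. Use one of two multiplication routines.
>
> - *Trace:* store $a=\operatorname{tr}\bar X$ once, and let $\mathrm{Mult}(u)=\bar X(\cdot,a,u)$.
> - *Sketch:* draw $\Omega\in\{\pm s^{-1/2}\}^{s\times d^2}$ with $q$-wise independent uniform entries. Store $b=\Omega\,\mathrm{vec}\,\bar X(u,\cdot,\cdot)$. Then $\mathrm{Mult}(u)$ contracts the last two slots of a new $\bar X$ with $\Omega^\top b$.
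>
> For input $u$, put $x_0=u$ and $x_{j+1}=x_j-\mathrm{Mult}(x_j)/(2\kappa^2)$. Define
> $$\mathrm{Proj}(u)=u-x_q,\qquad\mathrm{White}(u)=(2\kappa^2)^{-1/2}\sum_{j<q}4^{-j}\tbinom{2j}jx_j.$$
> Let $\mathrm{Clean}$ apply $\mathrm{Proj}$ $q$ times.
>
> 1. *Initialization:* $u\gets\mathrm{Clean}(\mathrm{White}(g))$, with $g\sim\mathcal N(0,I)$.
> 2. *Filtered iteration:* repeat $q$ times $u\gets\mathrm{Clean}(\bar X(\cdot,u,u))$, normalizing each time.
> 3. *Refinement:* repeat $q$ times $u\gets\bar X(\cdot,u,u)$, normalizing each time.
> 4. *Output:* $u$ and $\bar X(u,u,u)$.

To obtain all components, run $Ck\log d$ copies on the same batches and select $k$ of them after Step 2. Repeatedly take the surviving copy with the largest $\bar X(u,u,u)$, and discard all copies whose absolute overlap with it exceeds $1/(4\kappa)$.

**Theorem 4.1 (Matching algorithms).** *Let $\epsilon\in(0,1)$, and let $\tilde O$ hide factors polynomial in $\kappa$ and $\log(d\sigma/(\lambda\epsilon))$. With $\tilde O\big((\sigma/\lambda)^2(N_0+d/\epsilon^2)\big)$ samples, polynomial time and probability at least $0.9$, Algorithm 1 recovers:*

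1. *one component, with $N_0=d^{3/2}+kd$ and $\tilde O(d)$ bits;*
2. *all components, with the same $N_0$ and $\tilde O(dk)$ bits;*
3. *one component, with $N_0=d^{5/2}/\sqrt s+k^2$ and $\tilde O(s)$ bits, for $d\le s\le d^2$.*

*Each recovered vector has error at most $\epsilon$, and its weight has error at most $\epsilon\lambda$.*

The proof is in Appendix C.

**Corollary 4.1.** *If $\kappa=O(1)$, $\epsilon$ is a small constant and $d^2\le\sigma/\lambda\le d^{O(1)}$, the table in Section 1 gives the minimax sample complexity up to logarithmic factors.*

*Proof.* Compare Theorems 3.1 and 4.1. At $s=\tilde O(d)$, both cases of (1) give $\tilde\Omega(d^{3/2}+kd)$. At $s=dk$ with $k\le d^{2/3}$, we have $d^{5/2}/\sqrt s\ge\max\{kd,d^{3/2}\}$. For $k\le d^{3/4}$, we have $k^2\le d^{5/2}/\sqrt s$. ∎

## 5 Conclusion

Limited memory makes orthogonal tensor decomposition harder as the rank grows, and a filtered power method attains the resulting limit in the ranges above. Three questions remain open:

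- the optimal cost of the full decomposition with $\tilde O(dk)$ memory when $k>d^{2/3}$;
- the cost of one component with superlinear memory when $k>d^{3/4}$;
- whether Theorem 3.1 holds for arbitrary nonlinear updates when $\sigma<d^2\lambda$.

## References

1. R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *PTRF*, 2015. arXiv:1304.1826.
2. A. Anandkumar, Y. Deng, R. Ge, H. Mobahi. Homotopy analysis for tensor PCA. *COLT*, 2017.
3. A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
4. G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.
5. L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
6. K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.
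7. S. Ding, W. Lin, C. Fang. Mild over-parameterization benefits asymmetric tensor PCA. arXiv:2604.10208.
8. R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.
9. S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
10. M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NIPS*, 2014.
11. S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.
12. S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.
13. M. Khoury. Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.
14. R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.
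15. T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
16. A. Montanari, E. Richard. A statistical model for tensor PCA. *NIPS*, 2014.
17. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
18. Y. Wang, A. Anandkumar. Online and differentially-private tensor decomposition. *NIPS*, 2016. arXiv:1606.06237.

## Appendix A: Proof of Theorem 2.1

### A.1 Main lemmas and proof of the theorem

Put $L=\log d$. The theorem reduces to the following statement.

**Proposition A.1.** *Let the rank be $r$, where $r=1$ or $\sqrt d\le r\le d$. For a large constant $C_0$, set*
$$\rho=L^2\min\{\sqrt d,d/r\},\qquad\Lambda=L^{C_0},\qquad N=\frac{d^2}{\rho\Lambda},\qquad s=d\rho^2.$$
*If $r>1$, give the procedure $\sum_iv_i$ for free. With probability at least $1-d^{-50}$, any output of norm at most one obtained with budget $(N,s)$ satisfies $\max_i\langle\hat u,v_i\rangle^2\le L^2\rho/d$.*

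*Proof of Theorem 2.1.* Choose $r$ as follows:

- $r=1$ if $k<\sqrt d$;
- $r=\lceil\min\{k,d^{3/2}/\sqrt s\}\rceil$ if $\sqrt d\le k\le d/2$;
- $r=k$ if $k>d/2$.

Fix $i$ and a group of $r$ indices containing it. Reveal the components outside the group, and restrict the measurements and output to their orthogonal complement. This space has dimension $d-k+r\ge d/2$, and the group is uniform in it. Under (1), the budget is within that of Proposition A.1 in this dimension. Apply the proposition and take a union bound over $i$. ∎

In the rest of this appendix, $\lesssim$ hides powers of $L$ whose exponents do not depend on $C_0$. An event is *likely* if it fails with probability $O(d^{-100})$.

We may assume that the procedure is deterministic and makes exactly $n_0=d^{10}$ measurements. Applying one fixed orthogonal projection to all $h_t$ preserves the budget, so we take them symmetric.

If $r>1$, condition on $e=r^{-1/2}\sum_iv_i$ and put $w_i=v_i-e/\sqrt r$. These vectors form a uniformly rotated regular simplex in $e^\perp$. Since $\operatorname{tr}F=\sqrt re$ is known, we may project again and assume $\operatorname{tr}h_t=0$. If $r=1$, put $w_1=v_1$.

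**Heavy directions.** Start with $U_0=\operatorname{span}(e)$, or $U_0=\{0\}$ if $r=1$. Obtain $U_t$ from $U_{t-1}$ by adding unit vectors $w$, each orthogonal to the current space, as long as one satisfies
$$\sum_{j\le t}\|h_j(w,\cdot,\cdot)\|^2>Ns/\rho.$$
The budget allows fewer than $\rho$ additions in total. At time $n_0+1$, put $h_{n_0+1}=0$ and add $\hat u$ to the space.

Let $P_t$ project onto $U_t$, and let $Q_t=I-P_t$. Both are determined before $y_t$ is observed. For a sequence of tensors $R=(R_t)$, or a constant one, write $\|R\|_n^2=\sum_{t\le n}\langle h_t,R_t\rangle^2$.

**Lemma A.1.** *For every vector $w$,*
$$\sum_t\|h_t(Q_tw,\cdot,\cdot)\|^2\lesssim(Ns/\rho)\|w\|^2.\tag{2}$$
*Let $\Pi_t$ be a tensor product of three factors from $\{I,P_t,Q_t\}$, in a pattern independent of $t$. For every tensor $A$,*
$$\|(\Pi_tA)_t\|_n^2\lesssim N\|A\|^2.\tag{3}$$

When a slot carries $P_t$, we may apply $P_n$ to that slot of $A$ before using (3).

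Let $K=L^{C_1}$, where $C_1$ is fixed in Lemma A.4 independently of $C_0$. Let $\mathcal G_n$ be the event that, for all $i,j,l\le r$,
$$\|P_nv_i\|^2\le L^2\rho/d,\tag{4}$$
$$\sum_{t\le n}h_t(Q_tv_i,Q_tv_j,Q_tv_l)^2\le K\rho/\Lambda,\tag{5}$$
$$\sum_{t\le n}\|h_t(\cdot,Q_tv_j,Q_tv_l)\|^2\le Kd\rho/\Lambda.\tag{6}$$
Each condition involves at most three components. Fix a set $S$ of $\min\{r,3\}$ indices. The next lemma replaces all other components by a tensor independent of these. The cost of the replacement is controlled by triples again, which is what closes the argument.

**Lemma A.2 (Replacement).** *Using $V$ and independent auxiliary randomness, one can construct a tensor $T_0$ independent of $(v_a)_{a\in S}$ with the following property. For each $n$, it is likely that $\mathcal G_n$ implies*
$$\Big\|\sum_{j\notin S}v_j^{\otimes3}-T_0\Big\|_n^2\lesssim\rho/\Lambda.$$

**A quadratic surrogate.** Under the true law $\mathbb P$, draw independent $g_a\sim\mathcal N(0,L^2I/d)$ and record $m_{a,t}=P_t(v_a+g_a)$ for $a\in S$. The procedure sees neither these vectors nor $T_0$.

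Under the surrogate law $\mathbb S$, keep the same procedure and the same law of $(V,T_0)$. Set $m_{a,t}=P_tg_a$ and
$$y_t=\langle h_t,T_0\rangle+3\sum_{a\in S}h_t(m_{a,t},Q_tv_a,Q_tv_a)+z_t.$$

Stack $(w_a)_{a\in S}$ into a vector $x$. Since $Q_tv_a=Q_tw_a$, the middle term equals $x^\top H_tx$, where $H_t$ is block diagonal with blocks $3Q_th_t(m_{a,t},\cdot,\cdot)Q_t$.

The *history at time $n$* consists of $T_0$ and all $m_{a,t},y_t$ with $t<n$. It determines
$$\mathcal H(M)=(\langle H_t,M\rangle)_{t<n},\qquad\Xi=\sum_{t<n}(y_t-\langle h_t,T_0\rangle)H_t.$$
Call the history *regular* if
$$\|\mathcal H\|_{\rm op}^2\le d/L,\quad\|\Xi\|_{\rm op}\le d/L,\quad\sum_{t<n}\|H_t\|^2\le d^2\rho^2,\quad\|\Xi\|\le d\rho.$$
Let $D_n$ be the density of $\mathbb P$ with respect to $\mathbb S$ for $V$ together with this history.

**Lemma A.3 (Comparison).** *If $C_0$ is large enough, then under $\mathbb P$ it is likely that $\mathcal G_{n-1}$ implies both $D_n\le e^{5\rho}$ and regularity at time $n$.*

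**Lemma A.4 (Concentration).** *Under $\mathbb S$, condition on a regular history at time $n$. Then (4)–(6) hold for all indices in $S$, except with probability $Ce^{-L\rho}$.*

*Proof of Proposition A.1.* The event $\mathcal G_0$ always holds. Suppose $\mathcal G_n$ is the first to fail, and that it fails on indices in $S$. By Lemmas A.3 and A.4, for each fixed $(n,S)$ this has probability at most
$$O(d^{-100})+Ce^{5\rho-L\rho}.$$
There are at most $d^{14}$ pairs, and $\rho\ge L^2$. So $\mathcal G_{n_0+1}$ holds with probability at least $1-d^{-50}$. Since $\hat u\in U_{n_0+1}$, (4) gives the claim. ∎

### A.2 Proofs of the lemmas

*Proof of Lemma A.1.* The sequence $Q_t$ is decreasing and takes at most $\rho+3$ values. Lemma D.1 and the definition of $U_t$ give (2).

For (3), expand each $P_t=I-Q_t$. Every resulting product of $I$'s and $Q_t$'s is a decreasing sequence of projections. Apply Lemma D.1 to it, using $\sum_th_th_t^\top\preceq NI$. ∎

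*Proof of Lemma A.2.* If $r=1$, take $T_0=0$. Otherwise let $S=\{1,2,3\}$. Sums over $j$ below run from $4$ to $r$.

**Construction.** Let $\bar v$ be the mean of $v_4,\dots,v_r$, and put $f_j=v_j-\bar v$. Fix a centered regular simplex $(\omega_j)$ in $\mathbb R^{r-4}$ with $\sum_j\omega_j\omega_j^\top=I$. Then $f_j=O\omega_j$, where, given $v_1,v_2,v_3$, the map $O$ is a uniform isometry into $\{e,v_1,v_2,v_3\}^\perp$. Let $Z$ be the $d\times3$ matrix obtained from $w_1,w_2,w_3$ by Gram–Schmidt.

Independently, let $\eta$ be a $3\times(r-4)$ corner of a Haar orthogonal matrix of order $d-1$. Set
$$O'=O(I-\eta^\top\eta)^{1/2}+Z\eta,\qquad v_j'=e/\sqrt r+O'\omega_j,\qquad T_0=\sum_j(v_j')^{\otimes3}.$$
A uniform isometry into $e^\perp$ has exactly this decomposition: its $Z$-coordinates have the law of $\eta$, and the polar factor of its remaining part is uniform and independent of them. So the conditional law of $O'$ does not depend on $v_1,v_2,v_3$. This proves independence.

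We can write $\eta=BG$, where $G$ has independent $\mathcal N(0,1/d)$ entries and likely $\|B\|_{\rm op}\le2$. Indeed, take $G$ to be the first $r-4$ columns of a Gaussian $3\times(d-1)$ matrix $\tilde G$, and $B=(\tilde G\tilde G^\top)^{-1/2}$.

Represent $G=\sum_j\gamma_j\omega_j^\top$ with independent $\gamma_j\sim\mathcal N(0,I_3/d)$, whose average we call $\bar\gamma$. Let $\Gamma=(I+(I-\eta\eta^\top)^{1/2})^{-1}$. Then $(I-\eta^\top\eta)^{1/2}=I-\eta^\top\Gamma\eta$, so
$$\Delta_j:=v_j'-v_j=\frac{w_1+w_2+w_3}{r-3}+(Z-OG^\top B^\top\Gamma)B(\gamma_j-\bar\gamma).\tag{7}$$

**A bound for all triples.** Condition on $V$ and the measurements, and assume $\mathcal G_n$. The $\gamma_j$ remain independent Gaussians. Put $J=\rho^2/\Lambda$.

In a product of three components, expand each factor as $P_tv+Q_tv$. The squared seminorm of the resulting terms is:

- $\lesssim\rho/\Lambda$ with no $P_t$, by (5);
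- $\lesssim J$ with one $P_t$, by (4), (6) and Cauchy–Schwarz;
- $\lesssim N(\rho/d)^2=\rho/\Lambda$ with two or three, by (3) and (4).

So every such product has squared seminorm $\lesssim J$. By the triangle inequality, the same holds for factors $\sum_i\alpha_iv_i$ with $\sum_i|\alpha_i|=O(1)$. These include the $w_a$, the $f_j$ and the columns of $Z$.

Let $p\le3$, and let $A_{j_1\dots j_p}$ be fixed tensors of squared seminorm $\lesssim J$. Wick's formula gives
$$\mathbb E\Big\|\sum_{j_1,\dots,j_p}\gamma_{j_1b_1}\cdots\gamma_{j_pb_p}A_{j_1\dots j_p}\Big\|_n^2\lesssim(r/d)^pJ,$$
because each pairing contributes at most $r^p$ terms. By Gaussian hypercontractivity, the same bound without the expectation is likely to hold for polynomially many such sums at once.

Let $\mathcal Z$ consist of $w_1,w_2,w_3$ and the columns of $Z$ and of $OG^\top=\sum_jf_j\gamma_j^\top$. It follows that every product of three vectors from $\mathcal Z\cup\{v_1,\dots,v_r\}$ has squared seminorm $\lesssim J$. It also follows that
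$$\Big\|\zeta\otimes\sum_j\gamma_{jb}\,v_j\otimes v_j\Big\|_n^2\lesssim(r/d)J\qquad(\zeta\in\mathcal Z,\ b\le3).\tag{8}$$

**The replacement error.** Expand $\sum_j[(v_j+\Delta_j)^{\otimes3}-v_j^{\otimes3}]$. Likely $\|\gamma_j\|\lesssim d^{-1/2}$ for all $j$, and $\|\bar\gamma\|\lesssim(rd)^{-1/2}$. Since $r\ge\sqrt d$, (7) writes each $\Delta_j$ as a combination of $\mathcal Z$ with coefficients $\lesssim d^{-1/2}$. The terms with at least two factors $\Delta_j$ therefore have total seminorm $\lesssim(r/d)\sqrt J$.

Among the terms with one factor, those involving $\gamma_j$ are covered by (8), because the $3\times3$ matrices in (7) are bounded and do not depend on $j$. Those involving $\bar\gamma$ have total seminorm $\lesssim r\|\bar\gamma\|\sqrt J\lesssim\sqrt{rJ/d}$. All these bounds suffice, since $rJ/d=L^2\rho/\Lambda$.

The remaining terms are constant multiples of
$$A=\frac1{r-3}\,w_a\otimes\sum_jv_j\otimes v_j.$$
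By (5) and convexity, $\|(Q_t^{\otimes3}A)_t\|_n^2\lesssim\rho/\Lambda$. By (4) and orthonormality, applying $P_n$ to any one slot of $A$ leaves squared norm $\lesssim\rho/(dr)$. So (3) bounds the other seven patterns by $N\rho/(dr)\le\rho/\Lambda$, up to logarithms. ∎

*Proof of Lemma A.3.* Under $\mathbb P$, the true signal minus the surrogate signal is, up to symmetrization,
$$R_t=\sum_{j\notin S}v_j^{\otimes3}-T_0+\sum_{a\in S}\Big[(Q_tv_a)^{\otimes3}-3P_tg_a\otimes(Q_tv_a)^{\otimes2}+3(P_tv_a)^{\otimes2}\otimes Q_tv_a+(P_tv_a)^{\otimes3}\Big].$$

Assume $\mathcal G_{n-1}$. Lemma A.2 and (3)–(5) bound every term except those containing $g_a$. Each $g_a$ is independent of $V$ and the measurements. The squared seminorm of its term is thus a nonnegative Gaussian quadratic form, with mean $\lesssim\rho/\Lambda$ by (6). Hence, likely,
$$\|R\|_{n-1}^2\lesssim\rho/\Lambda,\qquad\|m_{a,n-1}\|^2\lesssim\rho/d.$$
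For large $C_0$, the first quantity is at most $\rho$.

Given $(V,T_0)$, the two laws differ by predictable shifts of Gaussian observations. These observations are the $y_t$ and the successive new coordinates of the $m_{a,t}$. The sum of the squared standardized shifts is
$$\mathcal E=\|R\|_{n-1}^2+\frac d{L^2}\sum_{a\in S}\|P_{n-1}v_a\|^2\le4\rho.$$
We have $\log D_n=M+\mathcal E/2$, where $M$ is the corresponding martingale and $\mathbb E_{\mathbb P}e^{M-\mathcal E/2}=1$. By Markov's inequality, $\log D_n\le\mathcal E+\rho$ except with probability $e^{-\rho}$.

It remains to prove regularity. Since $m_{a,t}=P_tm_{a,n-1}$, (3) and the budget give
$$\|\mathcal H\|_{\rm op}^2\lesssim N\rho/d=d/\Lambda,\qquad\sum_{t<n}\|H_t\|^2\lesssim Ns\rho/d=d^2\rho^2/\Lambda.$$
Moreover,
$$\Xi=\mathcal H^*\mathcal H(xx^\top)+\mathcal H^*\big((\langle h_t,R_t\rangle)_t\big)+\sum_{t<n}z_tH_t.$$
The first two terms have Frobenius norm $\lesssim d/\sqrt\Lambda$.

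For the third, we use the following standard bound. A martingale with conditionally Gaussian increments exceeds $u$ in absolute value, while its total conditional variance is at most $v$, with probability at most $2e^{-u^2/(2v)}$. A net of the unit sphere of size $e^{O(d)}$ then shows that likely $\|\sum_tz_tH_t\|_{\rm op}\lesssim d/\sqrt\Lambda$.

For the Frobenius norm, test against an independent standard Gaussian matrix $W$. Likely $\sum_t\langle W,H_t\rangle^2\lesssim d^2\rho^2/\Lambda$, and therefore $|\langle W,\sum_tz_tH_t\rangle|\lesssim d\rho/\sqrt\Lambda$. Given the sum, the left side is at least half of $\|\sum_tz_tH_t\|$ with probability above $1/2$. So the same bound is likely for that norm. Taking $C_0$ large proves all four regularity conditions. ∎

*Proof of Lemma A.4.* The history fixes $h_1,\dots,h_n$ and $P_1,\dots,P_n$. Under $\mathbb S$, the conditional law of $x$ is its prior reweighted by $e^\varphi$, where
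$$\varphi(x)=x^\top\Xi x-\tfrac12\|\mathcal H(xx^\top)\|^2.$$
For $0\le\beta\le1$, let $\mu_\beta$ be the prior reweighted by $e^{\beta\varphi}$. These laws are invariant under $x\mapsto-x$.

**Log-Sobolev inequality.** The prior is obtained by applying a Haar rotation, of order $d$ or $d-1$, to at most three fixed vectors of norm at most one. Along a unit-speed geodesic of the rotation group, $x$ has bounded first and second derivatives. By regularity, the second derivative of $\varphi$ along it is $O(d/L)$. Lemma D.2 shows that each $\mu_\beta$ satisfies a log-Sobolev inequality with constant $C/d$.

**Second moments.** Let $\Sigma_\beta=\mathbb E_{\mu_\beta}xx^\top$. The Poincaré inequality gives
$$\Sigma_\beta\preceq CI/d,\qquad\operatorname{Var}_{\mu_\beta}(x^\top Mx)\le C\|M\|^2/d^2.$$
Consequently,
$$\mathbb E_{\mu_\beta}\|\mathcal H(xx^\top)\|^2\le\frac C{d^2}\sum_t\|H_t\|^2+\|\mathcal H\|_{\rm op}^2\|\Sigma_\beta\|^2\le C\rho^2.$$
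Another application of the Poincaré inequality gives
$$\operatorname{Var}_{\mu_\beta}\varphi\le\frac{C\|\Xi\|^2}{d^2}+\frac Cd\|\mathcal H\|_{\rm op}^2\,\mathbb E_{\mu_\beta}\|\mathcal H(xx^\top)\|^2\le C\rho^2.$$
Since $\partial_\beta\langle M,\Sigma_\beta\rangle=\operatorname{Cov}_{\mu_\beta}(x^\top Mx,\varphi)$, we obtain $\|\Sigma_1-\Sigma_0\|\le C\rho/d$.

Let $\Sigma$ be any $d\times d$ block of $\Sigma_1$. We claim that, for every unit vector $w$,
$$\|(w\otimes Q_t\Sigma Q_t)_t\|_n^2\lesssim N\rho^2/d^2=\rho/\Lambda,\tag{9}$$
and that the same holds with $Q_tw$ in place of $w$.

If $r=1$, then $\|\Sigma\|\le C/\sqrt d\le\rho/d$, and (3) applies. If $r>1$, rotation invariance of the prior gives $\Sigma=\alpha I+\Sigma'$ with $|\alpha|\le C/d$ and $\|\Sigma'\|\le C\rho/d$. Inequality (3) handles $\Sigma'$. Because $h_t$ is traceless, $\alpha Q_t$ may be replaced by $-\alpha P_t$. Then (3) applies again, since $\|\alpha P_n\|\le C\sqrt\rho/d$. This proves (9).

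**Tail bounds.** Put $u=L\rho$. Lipschitz concentration gives $\|P_nw_a\|^2\le C(\rho+u)/d$, except with probability $e^{-u}$. If $r>1$, the $e$-coordinate adds $1/r\le\rho/d$. This proves (4).

For (5), apply Lemma D.3 to $f(x)=(h_t(Q_tw_a,Q_tw_b,Q_tw_c))_{t\le n}$. By symmetry, $\mathbb Ef=0$ and $\mathbb E\mathrm D^2f=0$. By (9), $\mathbb E\mathrm Df$ has squared operator norm $\lesssim\rho/\Lambda$ and squared Frobenius norm $\lesssim d\rho/\Lambda$. Its contribution is thus $\lesssim\rho/\Lambda$.

For $\mathrm D^3f$, classify partitions by the number of input slots in the block that contains the output slot.

| Input slots in that block | Squared partition norm, up to logarithms | Largest factor | Source |
|---|---|---|---|
| 3 | $Ns$ | $1$ | budget |
| 2 | $Ns/\rho$ | $u$ | (2) |
| 1 | $Nd$ | $u^2$ | (3), summed over a basis |
| 0 | $N$ | $u^3$ | (3) |

The total contribution is $\lesssim Nd^{-3}(s+d\rho^2+\rho^3)\lesssim\rho/\Lambda$.

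For (6), take $f(x)=(h_t(\cdot,Q_tw_b,Q_tw_c))_{t\le n}$. Summing (9) over a basis gives $\|\mathbb Ef\|^2\lesssim d\rho/\Lambda$, and $\mathbb E\mathrm Df=0$. The first three rows of the table bound the partition norms of $\mathrm D^2f$. Their contribution is $\lesssim Nd^{-2}(s+d\rho^2)\lesssim d\rho/\Lambda$.

None of these logarithmic factors depends on $C_0$ or $K$. Choose $K$ to exceed them all. ∎

## Appendix B: Proofs of the Streaming Lower Bounds

*Proof of Theorem 3.1.* Group the samples into batches of size $\lfloor\sigma^2/(\lambda^2d^4)\rfloor$. A Gaussian batch can be regenerated from its mean using independent randomness. We may therefore assume that the samples are $\theta F+W$, with $W$ standard Gaussian and $d^{-2}/2\le\theta\le d^{-2}$. This increases $N=n\theta^2$ by at most one, and now $n\le d^7$. We may also assume $N\ge1$ and fix the algorithm's randomness.

**Linearization.** Fix a time and a current state. Let $M$ be the next state and $p_0$ its law when the sample is $W$ alone. Put $\psi(M)=\mathbb E[W\mid M]$. As in [5], Jensen's inequality gives
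$$\mathbb E_{p_0}\psi\psi^\top\preceq I,\qquad\|\psi(M)\|^2\le2\log(1/p_0(M)).$$
There are at most $2^s$ states, so $\mathbb E\|\psi\|^2\le2s$ and $\mathbb E\|\psi\|^4\le Cs^2$.

Put $a=\theta^2k$ and $z=\theta\langle\psi(M),F\rangle$. Relative to $p_0$, the true law of $M$ has density $\mathbb E[e^{\theta\langle W,F\rangle-a/2}\mid M]$. In $L^2(p_0)$, this is within $(e^a-1-a)^{1/2}\le a$ of $1+z$.

**Simulation.** Draw $M\sim p_0$ and measure $h=\sqrt{\pi/2}\,\theta\psi(M)$. Accept $M$ if the answer is positive, and otherwise repeat.

Given $M$, the acceptance probability is $\frac12(1+z+O(z^2))$. Since $z$ is a conditional expectation of an $\mathcal N(0,a)$ variable, $\mathbb Ez=0$, $\mathbb Ez^4=O(a^2)$ and $\mathbb Ez^8=O(a^4)$. So the density of the accepted state is also within $O(a)$ of $1+z$ in $L^2(p_0)$.

On $\{|z|\le1/2\}$, the square roots of both densities are within $O(a)$ of $\sqrt{1+z}$ in $L^2(p_0)$. By Cauchy–Schwarz, both laws give the complement mass $O(a^2)$. Their squared Hellinger distance is therefore $O(a^2)$, uniformly in the current state. Over the whole run it is $O(na^2)=O(N/d^2)=o(1)$.

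**Budget.** The expected number of trials is at most $3n$, so $\mathbb E\sum\|h\|^2=O(Ns)$. In each trial, the conditional mean of $hh^\top$ is at most $2\theta^2I$. The sum of the deviations from these means is a martingale with expected squared Frobenius norm $O(n\theta^4s^2)=O(N)$.

By Markov's inequality, the simulation stays within budget $(CN\log d,s)$ with probability $1-o(1)$. Abort it before it exceeds that budget, and apply Theorem 2.1. ∎

*Proof of Corollary 3.1.* Let $g\sim\mathcal N(0,1)$. Set $(g^3-3g)/6$ to zero where its absolute value exceeds $\lambda^{-1/4}$. Add a cubic polynomial restricted to $[-1,1]$ so that the resulting function $f_\lambda$ satisfies $\mathbb Ef_\lambda(g)g^j=0,0,0,1$ for $j=0,1,2,3$. As $\lambda\to0$, we have $f_\lambda\to(g^3-3g)/6$ in $L^2$, and $\lambda f_\lambda\to0$ uniformly.

Let $\mathcal D_V$ have density $\prod_i(1+\lambda f_\lambda(\langle v_i,x\rangle))$ relative to $\mathcal N(0,I)$. It has the required moments.

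Fix $d$, put $\theta=d^{-2}$, and take batches of $b=\lfloor6\theta^2/\lambda^2\rfloor$ vectors. Let $W_b=(6b)^{-1/2}\sum_{j\le b}\mathrm{He}_3(x_j)$, where $\mathrm{He}_3$ is the third Hermite tensor. Under $\mathcal N(0,I)$, the central limit theorem lets us couple the batch with a standard Gaussian tensor $W$ so that $W_b-\operatorname{Sym}W\to0$ in probability.

A second-order expansion of the logarithm shows that the batch likelihood ratio minus $e^{\theta\langle W,F\rangle-\theta^2k/2}$ tends to zero in probability. Both have mean one, so the difference tends to zero in $L^1$.

The conditional law of the batch given $W$ does not depend on $V$. Applied to $\theta F+W$, it therefore produces a batch from $\mathcal D_V$ up to vanishing total variation error. The number of batches is bounded independently of $\lambda$. Average over $V$ by bounded convergence, and apply Theorem 3.1. ∎

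## Appendix C: Proof of Theorem 4.1

Extend $v_1,\dots,v_k$ to an orthonormal basis, and take all coordinates and $\ell_\infty$ norms in that basis. Let $P$ project onto the span of the components, and put $\lambda_j=0$ for $j>k$.

Use batches of size $\lceil\sigma^2N\rceil$, and let $\ell=C\sqrt{\log(d\kappa/\epsilon)}$. By a union bound, with probability at least $0.99$, every contraction used below satisfies
$$|\langle\bar X-T,h\rangle|\le\ell\|h\|/\sqrt N.$$

Take $N$ to be $N_0+d/\epsilon^2$ times a large polynomial in $\kappa\ell$. In the sketch routine, also enlarge $s$ by such a factor. We write $\delta$ for any quantity that these choices make smaller than a prescribed inverse polynomial in $\kappa\ell$. In both routines, $\ell k/\sqrt N\le\delta$.

**Multiplication.** We claim that
$$\|\mathrm{Mult}(u)-Mu\|_\infty\le\delta\|u\|/\sqrt d,\tag{10}$$
for a fixed matrix $M=\sum_{i\le k}\mu_iv_iv_i^\top$ with $\mu_i=(1\pm\delta)\lambda_i^2$.

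For the trace routine, $|a_j-\lambda_j|\le\ell\sqrt{d/N}$, so $\|a\|\le\kappa\sqrt k+\ell d/\sqrt N$. Take $\mu_i=\lambda_ia_i$. Each coordinate of the error is at most $\ell\|a\|\|u\|/\sqrt N$, which proves (10).

For the sketch routine, the $j$th output coordinate is $\langle\Omega A,\Omega B\rangle$. Here $A=\bar X(u,\cdot,\cdot)$ and $B=\bar X'(v_j,\cdot,\cdot)$ come from different batches. Put $\beta=\kappa+\ell d/\sqrt N$. Then $\|A\|\le\beta\|u\|$, $\|B\|\le\beta$ and
$$|\langle A,B\rangle-\lambda_j^2u_j|\le2\ell\beta\|u\|/\sqrt N.$$
By Lemma D.4, sketching adds at most $C\ell\beta^2\|u\|/\sqrt s$ in all calls, with probability at least $0.99$. This proves (10) with $\mu_i=\lambda_i^2$.

**Filtering.** The matrix $R=I-M/(2\kappa^2)$ is diagonal. Its entries equal one off the span, and lie in $[0,1-1/(4\kappa^2)]$ on it. By induction, $\|x_j-R^ju\|_\infty\le\delta\|u\|/\sqrt d$ for $j\le q$.

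Hence $\mathrm{Proj}$ satisfies (10) with $P$ in place of $M$. By the binomial series for $(1-x)^{-1/2}$, $\mathrm{White}$ satisfies it with a diagonal matrix equal to $M^{-1/2}$ on the span and at most $q$ elsewhere.

During $\mathrm{Clean}$, errors inside the span add. At each step, the part outside the span is replaced by a vector of norm at most $\delta$ times the current norm. So $u'=\mathrm{Clean}(u)$ satisfies
$$\|P(u'-u)\|_\infty\le\delta\|u\|/\sqrt d,\qquad\|(I-P)u'\|\le\delta\big(\|Pu\|+\sqrt{k/d}\,\|u\|\big).\tag{11}$$

Let $z=T(\cdot,u,u)$ and $u^+=\mathrm{Clean}(\bar X(\cdot,u,u))$. Each noise coordinate before cleaning is at most $\delta\|u\|^2/k$. Therefore (11) gives
$$\|P(u^+-z)\|_\infty\le\delta\big(\|u\|^2/k+\|z\|_\infty\big),\qquad\|u^+-z\|\le\delta\big(\|u\|^2/\sqrt k+\|z\|\big).\tag{12}$$

**Initialization.** Write $y_j=\lambda_ju_j$ for $j\le k$. We may assume $\|g\|_\infty\le\ell$. After Step 1, $|y_j-g_j|\le\delta$ and $\|u\|\le C\ell\sqrt k$.

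With probability at least $0.95$, the largest of $|g_1|,\dots,|g_k|$ exceeds the second largest by $c/\ell$, where the second largest is read as zero if $k=1$. Indeed, given that the second largest is $x$, the largest is a half-normal variable conditioned to exceed $x$. The half-normal hazard rate at $x$ is at most $x+1$.

Let $i$ be the leading index. The iteration is homogeneous, so we may rescale to $y_i=1$ at every round. Initially,
$$t:=\max_{j\ne i}|y_j|\le1-c/\ell^2,\qquad\|u\|\le C\ell^2\sqrt k.$$

**Convergence.** We have $\lambda_jz_j=y_j^2$ and $\|z\|_\infty\le1$. By (12), one round gives $t^+\le t^2+\delta$ and $\|u^+\|\le2\sqrt k$. So $t\le\delta$ after $O(\log(d\kappa/\epsilon))$ rounds, and it stays there.

Now let $\xi=\|u-v_i/\lambda_i\|$. Since $\|z-v_i/\lambda_i\|\le t\xi$, (12) gives $\xi^+\le\delta(1+\xi)$. After Step 2, the normalized iterate is therefore within $\delta$ of $v_i$.

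In Step 3, the error $\xi$ of the normalized iterate satisfies $\xi^+\le C\kappa\xi^2+C\ell\sqrt{d/N}$. It reaches $\delta\epsilon$, and the weight estimate then has error at most $\epsilon$. This proves parts 1 and 3.

**All components.** By symmetry, each index leads a given copy, with the required gap, with probability at least $0.9/k$. So with probability at least $0.99$, every component has a copy within $\delta$ of it.

Suppose the copies selected so far are close to distinct components, and let $\lambda_*$ be the largest remaining weight. Good copies of the remaining components survive. The next selected $u$ therefore satisfies
$$\lambda_*-\delta\le T(u,u,u)\le\max_j\lambda_ju_j.$$
The discard rule gives $\lambda_j|u_j|\le1/2$ for components already selected. So the maximum is attained at a remaining index $j$, with $u_j\ge1-\delta$. By induction all components are selected, and Step 3 refines them in parallel. This proves part 2.

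The algorithm uses $O(q^3)$ batches. Each copy stores $O(d)$ numbers, or $\tilde O(s)$ with sketching. Rounding to $O(\log(dn\kappa/\epsilon))$ bits is absorbed in the errors above. ∎

## Appendix D: Technical Lemmas

**Lemma D.1 (Rademacher–Menshov argument).** *Let $Q_t$ be a decreasing sequence of orthogonal projections with at most $m$ distinct values. Let $B_t$ be linear maps such that $\sum_{j\le t}\|B_jw\|^2\le\beta\|w\|^2$ whenever $w\in\operatorname{range}Q_t$. Then, for every $w$,*
$$\sum_t\|B_tQ_tw\|^2\le C\beta\log^2(2m)\|w\|^2.$$

*Proof.* List the distinct projections as $Q^{(1)},Q^{(2)},\dots$, followed by zeros. For a dyadic interval $D$, let $w_D=\sum_{j\in D}(Q^{(j)}-Q^{(j+1)})w$.

Each $Q^{(j)}w$ is a sum of $O(\log2m)$ vectors $w_D$ with $\min D\ge j$. For fixed $D$, the hypothesis bounds the sum of $\|B_tw_D\|^2$ over all times that use $D$ by $\beta\|w_D\|^2$. Apply Cauchy–Schwarz and $\sum_D\|w_D\|^2\le C\log(2m)\|w\|^2$. ∎

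**Lemma D.2 (Bakry–Émery; [4, §4.4]).** *With the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$. For $m\ge8$, suppose $\varphi$ has second derivative at most $m/8$ along unit-speed geodesics. Then Haar measure reweighted by $e^\varphi$ satisfies $\operatorname{Ent}f^2\le(C/m)\mathbb E\|\nabla f\|^2$.*

For a partition $\mathcal J$ of the slots of a tensor $A$, let $\|A\|_{\mathcal J}$ be its largest inner product with a product of unit tensors, one for each block. Refining a partition does not increase this norm.

**Lemma D.3 (Polynomial concentration; [1, 14]).** *Let $x$ satisfy a log-Sobolev inequality with constant $C/d$, and let $f$ be a vector-valued polynomial of degree at most three. View $\mathbb E\mathrm D^jf$ as a tensor with one output slot and $j$ input slots. For $u\ge2$, with probability at least $1-e^{-u}$,*
$$\|f(x)-\mathbb Ef\|^2\le C'\sum_{j=1}^3d^{-j}\sum_{\mathcal J}u^{|\mathcal J|-1}\|\mathbb E\mathrm D^jf\|_{\mathcal J}^2.$$

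*Proof.* Let $g_0,\dots,g_3$ be independent standard Gaussian vectors. Apply [1, Proposition 3.2] to $\langle g_0,f\rangle$ conditionally on $g_0$, and then integrate over $g_0$. This gives
$$\|\langle g_0,f-\mathbb Ef\rangle\|_{L^u}\le C\sum_jd^{-j/2}\|\langle\mathbb E\mathrm D^jf,g_0\otimes\cdots\otimes g_j\rangle\|_{L^u}.$$
By Latała's theorem [14], the $j$th norm on the right is at most $C\sum_{\mathcal J}u^{|\mathcal J|/2}\|\mathbb E\mathrm D^jf\|_{\mathcal J}$. The left side is at least $c\sqrt u\,(\mathbb E\|f-\mathbb Ef\|^u)^{1/u}$. Markov's inequality finishes the proof. ∎

**Lemma D.4 (Sign sketches; [6]).** *Let $\Omega$ have $s\ge C\log(1/p)$ rows and $C\log(1/p)$-wise independent uniform entries $\pm s^{-1/2}$. For fixed vectors $a,b$, with probability at least $1-p$,*
$$|\langle\Omega a,\Omega b\rangle-\langle a,b\rangle|\le C\|a\|\|b\|\sqrt{\log(1/p)/s}.$$
*The matrix can be generated from a seed of length polynomial in $\log(1/p)$ and the logarithm of its size.*
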